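# Conflict and cooperation without a last move

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ismail showed that every finite cooperative extensive form game has a *cooperative equilibrium system* (CES), a solution in which a coalition forms only if all its members strictly gain. This paper extends the theorem to an infinite horizon, with irreversible mergers and the same strict rule. Consider a game with finitely many actions at each node, possibly with imperfect information and chance moves. It has a CES if payoffs are continuous at infinity in both moves and mergers, and each subgame either has no proper subgame or has finitely many nodes outside its proper subgames. The main theorem also covers discounted stochastic games with countably many public states, compact action sets, bounded continuous payoffs and continuous transitions. With perfect information and no chance moves, action sets may be arbitrary if payoffs are upper semicontinuous and take finitely many values. Counterexamples show that existence can fail with lower semicontinuous payoffs, a continuum of observed actions, or temporary coalitions.

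## 1 Introduction

> We repeat most emphatically that our theory is thoroughly static. A dynamic theory would unquestionably be more complete and therefore preferable. (von Neumann and Morgenstern, 1944)

Ismail (2018) offers a dynamic theory of coalitions. In his cooperative extensive form games, the player who is about to move may merge with others, and everyone anticipates the further mergers that this would provoke. His main result is that every finite game of this kind has a cooperative equilibrium system (CES), which can be taken pure under perfect information.

That proof works backward from the last move, so it does not reach repeated or stochastic games. Ismail remarks that the concept can be carried over to an infinite horizon, but proves no existence result there, and I know of no later one. The usual method, solving truncations and passing to the limit, fails: a merger requires strict gains, and strict inequalities can disappear in the limit.

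This paper has two aims: (i) to prove existence of an exact CES in infinite games, and (ii) to show where existence stops. The main result (Theorem 2) gives a CES in games played in countably many public stages, with compact action sets, continuous transitions, and continuous payoffs on which late moves and late mergers have a vanishing effect. Mergers are irreversible, and only a last stage may contain infinitely many opportunities to merge. Finite games are a special case, under the reading of Ismail's definition fixed in Remark 2. For perfect information without chance moves, Theorem 1 also allows arbitrary action sets when payoffs are upper semicontinuous and finite-valued.

These results do not follow from the existence of subgame perfect equilibrium. Proposition 1 gives games without a CES in three classes whose non-cooperative counterparts always have such an equilibrium. For one of them, continuous perfect information games with compact action sets and an order of moves and merger opportunities independent of past actions, Theorem 3 restores existence by allowing indifferent agents to join a coalition.

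## 2 Informal discussion with an illustrative example

**The solution concept in brief:** Before moving, a player compares the outcome of staying independent with the outcomes of the *parallel games* in which she merges with others. These are examined from her least to her most preferred. Each displaces the standing outcome if every member of the new coalition strictly prefers it. The parallel games are solved by the same rule.

**The idea of the proof:** At most $n-1$ mergers can occur, so the parallel games can be solved first. The rule above then becomes a map from the non-cooperative payoff vector to the final one. This map is discontinuous. However, it is the identity on a closed set and takes finitely many values elsewhere, so it sends compact sets to compact sets. That is enough to run an elimination procedure, provided it may continue through the ordinals.

### 2.1 Illustrative example

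At date 0, Firm 1 has a single opportunity to merge with Firm 2. A merger pays each firm 1, and nothing is earned afterwards. Without it, Firm 1 earns 0, and at each date $t\ge1$ Firm 2 either operates and earns $2^{-t}$ or stays idle.

If the game is cut off at date $T$, Firm 2 earns $1-2^{-T}$ alone. Both firms gain from merging, and the unique CES outcome is $(1,1)$. In the infinite game Firm 2 earns 1 alone, so there is no merger and the unique CES outcome is $(0,1)$. The finite-horizon outcomes converge, but to the wrong point.

## 3 Related literature

### 3.1 Coalitions in strategic and dynamic settings

The closest work is Ismail (2018), from which I take the framework, the solution concept and the induction on the number of players. His concept responds to those of Aumann (1959), Bernheim, Peleg and Whinston (1987), and Ray and Vohra (1997).

Konishi and Ray (2003) and Heitzig (2026) study infinite-horizon coalition formation as a possibly random process on a finite set of states. Ali and Liu (2026) study strict blocking in repeated games. They use the fact that being unblocked is a closed condition to prove that their set of equilibrium paths is compact. I use the same fact. In their setting a blocked path is discarded, whereas here it is replaced by the outcome that blocks it, and the issue is non-emptiness.

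### 3.2 Infinite non-cooperative games

Subgame perfect equilibria exist in games with finite action sets that are continuous at infinity (Fudenberg and Levine, 1983), and in continuous perfect information games with compact action sets (Harris, 1985). He and Sun (2020) treat general state spaces, which I do not. For perfect information and finite-valued payoffs, either lower semicontinuity (Flesch et al., 2010) or upper semicontinuity (Purves and Sudderth, 2011) suffices. I claim nothing new for games in which no merger is feasible.

The operator on payoff sets used below is modeled on Abreu, Pearce and Stacchetti (1990). Transfinite elimination appears in Flesch et al. (2010) and Bruyère et al. (2016), for discontinuous payoffs. Theorem 1(b) is the coalitional counterpart of Purves and Sudderth's theorem, and the proof of Theorem 3 adapts Harris's method.

## 4 The setup

**Players:** Let $N=\{1,\dots,n\}$ be the set of agents and $\mathcal C$ the set of its non-empty subsets. Each coalition has its own utility, so payoff vectors lie in $\mathbb R^{\mathcal C}$, which carries the maximum norm. Write $v_i$ for $v_{\{i\}}$. At any time the players are the blocks of a partition of $N$.

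**Stages:** The game is played on a rooted tree $Y$ of *stages*, which are public histories. The *date* of a stage $y$ is its depth, and $f(y)$ is its set of immediate successors. The stage is *final* if $f(y)=\emptyset$. It opens with $\ell(y)\in\{0,1,\dots,\infty\}$ rounds of negotiation, and round $k$ belongs to an agent $I(y,k)$.

**Records and positions:** A *record* $m$ lists the mergers signed so far, each with its stage and round. Let $P(m)$ be the partition they produce from the initial one.

At a *negotiation position* $p=(y,k,m)$, the *active player* is the block of $P(m)$ containing $I(y,k)$. A possibly empty family $FC(p)$ of feasible coalitions is given. Each is the union of the active player with at least one other block.

Forming $C\in FC(p)$ appends that merger to $m$ and leads to the position $p_C$ with the same stage and round. This is the root of the *parallel game* of $C$. Forming no coalition leads to $p^+=(y,k+1,m)$, or to the *play position* $p^+=(y,*,m)$ if $k=\ell(y)$. If $\ell(y)=\infty$, the play position is reached when no further merger is signed in the stage.

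Let $e(y,m)$ be the position at which stage $y$ opens under record $m$. Only positions that can arise from the root with the empty record are considered. Every record contains at most $n-1$ mergers.

**Actions and utility functions:** At $(y,*,m)$, every $C\in\mathcal C$ simultaneously chooses $s_C$ from a non-empty set $S_C(y)$. The profile $s$ yields a flow payoff $g(y,m,s)\in\mathbb R^{\mathcal C}$. Unless $y$ is final, a successor $y'$ is drawn with probability $q(y'|y,m,s)$, and the game continues at $e(y',m)$. A coalition with no move under $m$ is a *dummy*: its choice affects neither $g$ nor $q$.

A *play* from a position in stage $y$ consists of a branch $z=(y_t)$ of $Y$ through $y$, together with successive feasible records $m_t$ and profiles $s_t$ from $y$ on. Its payoff is
$$u(z|m)+\sum_t g(y_t,m_t,s_t),$$
where $m$ is the last record and the sum, assumed convergent, runs from $y$ on.

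**Systems:** A *system* is a pair $(\sigma,\pi)$. At each play position, $\sigma$ gives a profile of mixed strategies. At each negotiation position, $\pi(p)\in FC(p)\cup\{0\}$ gives the coalition formed, with $0$ meaning none. Let $V(p)$ be the expected payoff vector when the system is followed from $p$.

*Remark 1 (Extensive forms).* An extensive form game with finitely many actions at each node takes this form as follows.

- Each subgame defines a stage, consisting of its nodes outside its proper subgames. The stage is final if there is no proper subgame. Otherwise its successors are the maximal proper subgames and the terminal nodes it reaches directly. Such a terminal node is a final stage without rounds.
- The rounds are the information sets $h_1,h_2,\dots$ of the stage, in a fixed order.
- $S_C(y)$ is the set of plans assigning an action to each information set of the members of $C$ in the stage. These sets may be refined if members pool their information.
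- At $h_k$, the plan followed is that of the player who contains the mover after round $k$. This determines $q$.
- At a final stage, $g$ is the expected payoff of the game, and elsewhere $g=0$. On infinite branches, $u$ is the payoff of the game, and on finite branches $u=0$.

Payoffs that depend on the partition of players are a special case of payoffs that depend on the record.

## 5 Cooperative equilibrium system

### 5.1 Definition

Fix a system and a negotiation position $p=(y,k,m)$.

**Definition 1 (Reference systems).** The *non-cooperative reference system* at $p$ is the continuation of the system from $p^+$. For $C\in FC(p)$, the *reference system of $C$* is its continuation from $p_C$. The *signatories* of the latter are the agents of the block $\bar C\supseteq C$ that contains $I(y,k)$ when this continuation leaves round $k$.

**Definition 2 (Credibility).** List $FC(p)$ in nondecreasing order of the active player's coordinate of $V(p_C)$, with subsets before supersets in case of a tie. Take $V(p^+)$ as the standing payoff vector and scan the list. Coalition $C$ is *accepted* if each of its signatories receives strictly more in $V(p_C)$ than in the standing vector. In that case $V(p_C)$ becomes the standing vector. The *credible* choice is the last coalition accepted, or $0$ if there is none.

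**Definition 3 (CES).** A system is a *cooperative equilibrium system* if:

- **(E1)** For every play position $p$ and coalition $C$, no change of $\sigma_C$, at however many positions, raises $V_C(p)$.
- **(E2)** At every negotiation position, $\pi(p)$ is the credible choice for some list as in Definition 2.

If no merger is feasible, a CES is a subgame perfect equilibrium.

*Remark 2 (Relation to Ismail's definition).* The accepted coalitions give Ismail's individually rational reference systems. In a finite game, (E1) amounts to best responses stage by stage, and Definition 3 unwinds into his recursion. His text leaves room for interpretation at three points, which I have fixed as follows.

1. A merger stays in force in all later rounds and stages. This makes the number of players fall, as his induction requires.
2. The coalition $\bar C$ is determined at the end of the current round.
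3. The credible system is the last individually rational one. He also describes it as the best such system for the active player. The two descriptions agree if the active player is a single agent or is itself counted as a signatory.

The proofs of Theorems 1 and 2 hold unchanged for any non-empty set of signatories, agents or coalitions, that is determined by the solution of the parallel game.

### 5.2 Perfect information games

Call a game a *perfect information game* if $g=0$, final stages have no rounds, and every other stage has one round, after which the player containing $I(y,1)$ selects the next stage. There are no chance moves. For these games I construct pure systems and consider pure deviations, so no measurability is needed.

A play is now a maximal path in the tree of positions. Let $\Omega(p)$ be the set of plays through $p$, and give the set of plays the topology generated by these sets. Two plays are thus close if they share a long initial history of moves and mergers.

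**Theorem 1 (Existence: perfect information games).** *A perfect information game, with finite or infinite horizon, has a pure CES under either of the following conditions.*

*(a) Every $f(y)$ is finite and $u$ is continuous.*

*(b) The sets $f(y)$ are arbitrary, and each $u_C$ is upper semicontinuous and takes finitely many values.*

The proof is in Appendix A.1.

### 5.3 Imperfect information games

Let $K(p)$ be the closed convex hull of the payoffs of all plays from $p$. Let $\eta_t$ be the supremum of the diameters of $K(p)$ over positions of date $t$. The supremum over an empty set is taken to be zero. Consider three assumptions.

- **(A1)** $Y$ is countable, each $S_C(y)$ is a compact metric space, and $g(y,m,s)$ and $q(y'|y,m,s)$ are continuous in $s$.
- **(A2)** The sets $K(p)$ are uniformly bounded, and $\eta_t\to0$.
- **(A3)** Every stage $y$ with $\ell(y)=\infty$ is final, and late mergers in it have a vanishing effect. That is, write $G(m,s)=g(y,m,s)+u(z|m)$ for the branch $z$ ending at $y$. For each $m$, we have $\sup\|G(m',s)-G(m,s)\|\to0$ as $k\to\infty$. The supremum is over all $s$ and all $m'$ that add to $m$ only mergers in rounds $\ge k$ of $y$.

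**Theorem 2 (Existence: imperfect information games).** *Every game satisfying (A1)–(A3) has a CES. If at each play position all coalitions but at most one are dummies, it has a pure CES.*

The proof is in Appendix A.2. Informally, the algorithm takes the records from longest to shortest and does the following for each.

1. It solves the stages with infinitely many rounds by a separate argument.
2. It attaches the candidate payoff set $K$ to each stage.
3. It repeatedly deletes every candidate that cannot be obtained from candidates at the next stages by a Nash equilibrium and the scans of Definition 2.
4. Once nothing more is deleted, it reads off a system from the root downward.

To state the result for extensive forms, call payoffs *continuous at infinity* if for every $\varepsilon>0$ there is a $T$ with the following property. Two plays have payoffs within $\varepsilon$ whenever they share their first $T$ moves and have the same mergers at all information sets containing a node of depth less than $T$.

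**Corollary 1.** *Consider a cooperative extensive form game with finitely many actions at each node, possibly with imperfect information and chance moves, whose payoffs are continuous at infinity. Suppose each subgame either has no proper subgame or has finitely many nodes outside its proper subgames. Then the game has a CES.*

Every finite game meets these conditions. Ismail's two existence theorems are therefore the finite cases of Theorem 1(a) and Corollary 1.

### 5.4 Modifications and limits

**Proposition 1 (Non-existence).** *Each of the following classes contains a game without a CES.*

*(i) Two-agent perfect information games satisfying (A1) and (A3), with lower semicontinuous payoffs in $\{0,1\}$.*

*(ii) Two-agent games satisfying (A1) and (A2).*

*(iii) Three-agent perfect information games with three moves, compact action sets, and payoffs that are continuous in the actions and independent of mergers.*

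*(iv) Three-agent discounted games satisfying (A1)–(A3), if the model is changed so that coalitions dissolve after each stage.*

The proof is in Appendix A.4. The game in (iii) satisfies (A2) and (A3). Thus none of (A1)–(A3) can be deleted from Theorem 2, and neither can irreversibility. Part (i) also shows that upper semicontinuity cannot be replaced by lower semicontinuity in Theorem 1(b).

Ismail mentions relaxing the strict incentive to join a coalition as a possible modification. This repairs (iii). Define a *weak CES* by allowing two freedoms in Definition 2. Ties in the list may be ordered arbitrarily. A coalition may be either accepted or passed over when no signatory loses and some signatory is indifferent.

Call a perfect information game *compact* if the following hold.

- The stages of date $t$ are sequences in $A^t$, for a compact metric space $A$. The successors of $y$ are the sequences $ya$ with $a\in A(y)$, where $A(\cdot)$ is a continuous correspondence with non-empty compact values.
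- The mover and the feasible coalitions depend only on the date and the record, viewed as a list of dated mergers.
- The function $u(z|m)$ is jointly continuous. Here branches carry the product topology of $A^{\mathbb N}$, and two records are close if they agree up to a late date.

Finite horizons are included by adding trivial moves.

**Theorem 3 (Existence: a continuum of observed actions).** *Every compact perfect information game has a pure weak CES.*

The proof is in Appendix A.5.

## 6 A worked-out example

Apply the algorithm to the game of Section 2.1, recording only the two firms' payoffs. The parallel game has value $(1,1)$. Under the empty record, the candidates at date 1 are initially $\{0\}\times[0,1]$. After $j$ steps they are $\{0\}\times[1-2^{-j},1]$.

The scan at the root sends $(0,v)$ to $(1,1)$ if $v<1$ and leaves $(0,1)$ unchanged. The candidates at the root are therefore $\{(1,1),(0,1)\}$ after every positive finite number of steps, and also after intersecting over all these steps.

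At that point, however, the only candidate at date 1 is $(0,1)$. One further step deletes $(1,1)$ and leaves the CES outcome. The procedure must therefore continue past its first limit step, even under discounting.

## 7 Applications

### 7.1 Dynamic oligopoly with mergers

**Corollary 2.** *Consider a discounted stochastic game with countably many states and compact metric action sets, in which each agent may initiate irreversible mergers at the start of each period. Suppose period payoffs are bounded, and period payoffs and transition probabilities are continuous in the actions. Both may depend on the mergers signed. Then there is a CES in which choices depend only on the history of states and mergers.*

For example, firms may choose quantities and investments from compact intervals, while the state records demand and capacities. Synergies, externalities and a fee paid at the time of a merger are all allowed.

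### 7.2 Repeated games and arbitrary action sets

Corollary 1 applies to discounted repeated games with finite action sets and perfect monitoring. It also applies with finitely many private signals when the monitoring leaves no proper subgame.

Theorem 1(b) gives an approximate result with no condition on action sets.

**Corollary 3.** *In a perfect information game with bounded upper semicontinuous payoffs, round all payoffs down to multiples of any $\varepsilon>0$. The resulting game has a pure CES.*

All three corollaries are proved in Appendix A.3.

## 8 Conclusions

Ismail's existence theorem does not need a last move. It holds, with the strict consent rule, when mergers are irreversible and (A1)–(A3) are satisfied, and Proposition 1 shows that none of these hypotheses can simply be dropped. Two questions remain open. One is whether Theorem 2 extends to uncountable state spaces. The other is whether the CES in Corollary 2 can be chosen with finite memory when states and actions are finite.

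## Appendix: Proofs

### A.1 Proof of Theorem 1

**(a)** The tree of positions is finitely branching, so the space of plays is compact. Hence $u$ is bounded and uniformly continuous, which gives (A2). Assumptions (A1) and (A3) are immediate, and only the player who selects the next stage is not a dummy. Theorem 2, proved independently below, gives a pure CES.

**(b)** Define $M(p)\in\mathbb R^{\mathcal C}$ by $M_C(p)=\max_{\omega\in\Omega(p)}u_C(\omega)$. The function $M$ takes finitely many values and is nonincreasing along paths. Call $p$ *calm* if some infinite path from $p$ contains no merger and has $M$ constant.

*Calm positions.* Each calm position has a calm successor with the same $M$, reached without a merger. Let the system select one. From a calm $p$, the system then generates an infinite play $\omega$ along which $M$ stays equal to $M(p)$. Upper semicontinuity gives $u_C(\omega)\ge M_C(p)$ for every $C$, so $V(p)=M(p)$.

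If $p$ is a calm negotiation position, then $V(p^+)=M(p)$. No signatory can gain strictly over this vector, so (E2) holds at $p$ however the system is completed.

*Other positions.* Along any infinite path, mergers eventually cease and $M$ is eventually constant. All sufficiently late positions on the path are therefore calm. Hence there is no infinite sequence of non-calm positions, each a descendant of the previous one. We may thus use well-founded recursion, and suppose at a non-calm $p$ that the system is defined at all its descendants.

At a negotiation position, make the credible choice. At a non-final play position, select a successor that maximizes $V_C$ for the player $C$ who moves. A maximizer exists because $u$ has finite range. The resulting system satisfies (E2).

*Deviations.* Let $V'$ be the values after some $C$ changes its strategy. At calm positions, $V'_C\le M_C=V_C$. At the others, $V'_C\le V_C$ follows by well-founded induction. At a final stage the two values are equal. If $C$ selects the successor and its deviation leads to $p'$, then
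$$V'_C(p)=V'_C(p')\le V_C(p')\le V_C(p).$$
In every other case both systems lead to the same successor. This proves (E1). ∎

### A.2 Proof of Theorem 2

Up to an error of $\eta_T$, the payoff of a play is determined by its history before date $T$ and the position at which date $T$ opens. By (A1) and (A2), it is therefore bounded and measurable. So $V(p)$ is well defined and lies in $K(p)$.

For a play position $p=(y,*,m)$ and $v\in\prod_{y'\in f(y)}K(e(y',m))$, define the *stage game*
$$G_p(s,v)=g(y,m,s)+\sum_{y'\in f(y)}q(y'|y,m,s)\,v(y').$$
If $y$ is final, replace the sum by $u(z|m)$, where $z$ is the branch ending at $y$.

Call a system *locally optimal* if it satisfies (E2) and each $\sigma(p)$ is a Nash equilibrium of the stage game with $v(y')=V(e(y',m))$.

**Lemma 1.** *If each $\sigma(p)$ is a Nash equilibrium of the stage game with the system's own continuation values, then (E1) holds.*

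*Proof.* Let $V'$ be the values after $C$ changes its strategy. Let $\varepsilon_t$ be the supremum of $\max\{V'_C-V_C,0\}$ over positions of date $t$. From a negotiation position, both systems reach the same play position of that stage. At a play position of date $t$, replacing the continuation values $V'$ by $V$ lowers $C$'s payoff by at most $\varepsilon_{t+1}$. After this replacement the deviation gains nothing. Thus $\varepsilon_t\le\varepsilon_{t+1}$. Since $\varepsilon_t\le\eta_t\to0$, every $\varepsilon_t$ is zero. ∎

**Lemma 2.** *Let $p=(y,*,m)$, and let $W(y')\subseteq K(e(y',m))$ be non-empty and compact for each $y'\in f(y)$. Let $E_p(W)$ be the set of Nash equilibrium payoffs of the games $G_p(\cdot,v)$ with $v\in\prod_{y'}W(y')$. Then $E_p(W)$ is a non-empty compact subset of $K(p)$.*

*Proof.* The product $\prod_{y'}W(y')$ is compact and metrizable. Suppose $y$ is not final and $(s_\nu,v_\nu)\to(s,v)$. By Scheffé's lemma and dominated convergence, respectively,
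$$\sum_{y'}|q(y'|y,m,s_\nu)-q(y'|y,m,s)|\to0,\qquad \sum_{y'}q(y'|y,m,s)\,\|v_\nu(y')-v(y')\|\to0.$$
As the continuation values are uniformly bounded, $G_p$ is continuous. For final $y$, continuity follows directly from (A1). The domain is compact, so the mixed extension is jointly continuous in $v$ and the mixed profile, with the weak topology on mixed strategies.

A game with finitely many players, non-empty compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952). The pairs consisting of some $v$ and an equilibrium of $G_p(\cdot,v)$ therefore form a non-empty closed subset of a compact space. The set $E_p(W)$ is its continuous image.

Finally, $g(y,m,s)+K(e(y',m))\subseteq K(p)$ for all $s$ and $y'$, and $K(p)$ is closed and convex. This gives $E_p(W)\subseteq K(p)$. For final $y$, the inclusion follows from the definition of $K(p)$. ∎

By Lemma 1, it suffices to construct a locally optimal system. I do so by downward induction on the length of the record, which is at most $n-1$. Fix a record $m$, and suppose a locally optimal system is given at all positions with longer records. Positions with different records of the same length cannot be reached from one another, so it suffices to extend the system to the positions with record $m$.

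At each negotiation position $p$ with record $m$, the vectors $V(p_C)$ and their signatories are now fixed. Fix also a list as in Definition 2, breaking ties by size first. When the scan starts from a vector $r$, let $\gamma_p(r)$ be the resulting choice and $\varphi_p(r)$ the last standing vector. Put $U_p=\{r:\gamma_p(r)=0\}$.

**Lemma 3.** *The set $U_p$ is closed. The map $\varphi_p$ sends compact sets to compact sets, and sends $K(p^+)$ into $K(p)$.*

*Proof.* The standing vector equals $r$ until the first acceptance. Therefore
$$U_p=\bigcap_{C\in FC(p)}\ \bigcup_{i\in\bar C}\{r: r_i\ge V_i(p_C)\},$$
which is closed. For compact $L$, the image $\varphi_p(L)$ is the union of $L\cap U_p$ with a subset of the finite set $\{V(p_C):C\in FC(p)\}$. It is therefore compact. The last claim follows from $K(p^+)\subseteq K(p)$ and $V(p_C)\in K(p_C)\subseteq K(p)$. ∎

**Lemma 4.** *If $\ell(y)=\infty$, the system has a locally optimal extension to the positions of stage $y$ with record $m$.*

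*Proof.* These positions are $(y,*,m)$ and $(y,k,m)$ for $k\ge k_0$, for some $k_0$. Index $\gamma$, $\varphi$ and $U$ by the round. The stage is final, and its stage game is $G(m,\cdot)$ as in (A3). Fix an equilibrium payoff $x$ of this game. For $T>k_0$, define backward
$$x^T_T=x,\qquad c^T_k=\gamma_k(x^T_{k+1}),\qquad x^T_k=\varphi_k(x^T_{k+1})\qquad(k_0\le k<T).$$
Let $\tau^T_k$ be the least $j\in[k,T)$ with $c^T_j\ne0$, or $T$ if there is none. Two facts follow.

1. We have $x^T_k\in U_j$ for $k\le j<\tau^T_k$.
2. The vector $x^T_k$ is an equilibrium payoff of $G(m',\cdot)$, for some $m'$ that equals $m$ or adds to it only mergers in rounds $\ge\tau^T_k$. Indeed, $x^T_k$ is either $x$ or the value of a parallel game of round $\tau^T_k$, where the system is already locally optimal.

*Case 1: for some $k$, the numbers $\tau^T_k$ are unbounded in $T$.* Take a subsequence along which $\tau^T_k\to\infty$ and the equilibria in fact 2 converge to a profile $\sigma^*$. By (A3), the corresponding games converge uniformly to $G(m,\cdot)$. Hence $\sigma^*$ is an equilibrium of $G(m,\cdot)$, with payoff $x^*=\lim x^T_k$. By fact 1 and Lemma 3, $x^*\in U_j$ for every $j\ge k$.

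Play $\sigma^*$ at $(y,*,m)$ and form no coalition in rounds $j\ge k$. The value in those rounds is $x^*$, so (E2) holds there. Make the credible choices in the finitely many earlier rounds, working backward.

*Case 2: for every $k$, the numbers $\tau^T_k$ are bounded in $T$.* Each $c^T_k$ ranges over a finite set. By a diagonal argument, take a subsequence of $T$ along which, for every $k$, the choice $c^T_k$ is eventually a constant $c_k$. Boundedness implies that for each $k$ some $j\ge k$ has $c_j\ne0$.

Put $\pi(y,k,m)=c_k$, and play any equilibrium at $(y,*,m)$. For fixed $k$ and large $T$ in the subsequence, both $V(y,k,m)$ and $x^T_k$ equal the value of the first merger signed in a round $j\ge k$. Consequently, for large $T$,
$$c_k=c^T_k=\gamma_k(x^T_{k+1})=\gamma_k\big(V(y,k+1,m)\big).$$
This is (E2). ∎

Fix such an extension in every stage with infinitely many rounds. Three steps remain.

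**Step 1: Elimination.** Let $Y(m)$ be the set of stages containing a position with record $m$. It is the subtree rooted at the stage of the last merger in $m$, or all of $Y$ if $m$ is empty. For $y\in Y(m)$, let $p(y)$ be the first position of $y$ with record $m$. Except at the root of $Y(m)$, we have $p(y)=e(y,m)$.

If $\ell(y)<\infty$, let $p_1,\dots,p_j$ be the negotiation positions of $y$ with record $m$, in order. Put $\Phi_y=\varphi_{p_1}\circ\dots\circ\varphi_{p_j}$, which is the identity if $j=0$.

A *family* $W$ assigns a non-empty compact set $W(y)\subseteq K(p(y))$ to each $y\in Y(m)$. Define
$$(BW)(y)=\begin{cases}\Phi_y\big(E_{(y,*,m)}(W)\big)&\text{if }\ell(y)<\infty,\\ \{V(p(y))\}&\text{if }\ell(y)=\infty.\end{cases}$$
By Lemmas 2 and 3, $BW$ is a family. The operator $B$ is monotone with respect to inclusion.

Let $W^0(y)=K(p(y))$ and $W^{\alpha+1}=BW^\alpha$. At a limit ordinal $\lambda$, let $W^\lambda(y)=\bigcap_{\alpha<\lambda}W^\alpha(y)$. By transfinite induction, each $W^\alpha$ is a family and $BW^\alpha\subseteq W^\alpha$. This is clear at $0$, and successor steps follow from monotonicity. At a limit, a decreasing chain of non-empty compact sets has a non-empty compact intersection, and $BW^\lambda\subseteq BW^\alpha\subseteq W^\alpha$ for all $\alpha<\lambda$.

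The sequence cannot decrease strictly through all the ordinals. Hence some family $W^*$ satisfies $BW^*=W^*$.

**Step 2: Selection.** Choose $v(y)\in W^*(y)$ at the root of $Y(m)$, and proceed downward. Suppose $v(y)\in W^*(y)=(BW^*)(y)$ is given. If $\ell(y)=\infty$, the stage is already solved and $v(y)=V(p(y))$.

Otherwise there are vectors $v(y')\in W^*(y')$ for $y'\in f(y)$, and an equilibrium of the corresponding stage game whose payoff $x(y)$ satisfies $\Phi_y(x(y))=v(y)$. Let $\sigma(y,*,m)$ be this equilibrium. Put $\hat V(y,*,m)=x(y)$, and define backward through the rounds
$$\pi(p)=\gamma_p(\hat V(p^+)),\qquad \hat V(p)=\varphi_p(\hat V(p^+)).$$
Then $\hat V(p(y))=v(y)$. The system is now defined at every position with record $m$.

**Step 3: Verification.** It remains to show that the promised values $\hat V$ are the true values $V$. Let $d_t$ be the supremum of $\|V(p(y))-v(y)\|$ over the stages $y\in Y(m)$ of date $t$. Both vectors lie in $K(p(y))$, so $d_t\le\eta_t$.

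Let $y$ have date $t$ and finitely many rounds. The vectors $V(y,*,m)$ and $x(y)$ arise from the same mixed profile, with continuation values $V(p(y'))$ and $v(y')$ respectively. Hence
$$\|V(y,*,m)-x(y)\|\le d_{t+1}.$$
Now let $p$ be a negotiation position of $y$ with record $m$. If the system signs a merger in that round or a later round of $y$, then $V(p)$ and $\hat V(p)$ both equal the value of the first such parallel game. Otherwise $V(p)-\hat V(p)=V(y,*,m)-x(y)$.

It follows that $d_t\le d_{t+1}$. Since $d_t\le\eta_t\to0$, every $d_t$ is zero, and so $V=\hat V$. The extended system is therefore locally optimal, which completes the induction.

For the last sentence of the theorem, read "pure Nash equilibrium" for "Nash equilibrium" throughout. Such an equilibrium exists, because the only coalition that matters maximizes a continuous function on a compact set. Pure profiles form a compact set, so every other step is unchanged. ∎

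### A.3 Proofs of the corollaries

*Corollary 1.* Use the stages of Remark 1. The tree $Y$ is countable. Each $S_C(y)$ is a countable product of finite sets, and so is compact and metrizable. Non-final stages are finite, so they have finitely many rounds and $q$ is continuous.

Fix $\varepsilon>0$ and take $T$ from the definition of continuity at infinity. Only finitely many information sets contain a node of depth less than $T$; call them *early*. There are finitely many possibilities for the first $T$ moves and the mergers at early sets, so payoffs are bounded. Plays from a position of date at least $T$ share their first $T$ moves and their early mergers, so $\eta_t\le\varepsilon$ for $t\ge T$. This proves (A2).

In a final stage, plans that agree at all nodes of depth less than $T$ induce the same distribution of the first $T$ moves. Their expected payoffs thus differ by at most $\varepsilon$, which completes (A1). If $k$ exceeds the indices of all early sets of the stage, mergers in rounds $\ge k$ change neither that distribution nor the early mergers. This proves (A3). Theorem 2 applies. ∎

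*Corollary 2.* Let $Y$ be the tree of finite sequences of states, with one round for each agent in each stage. Let $S_C(y)$ be the product of the members' action sets, with each agent's action taken from the choice of his block. Put $u=0$, and let $g$ be $\delta^t$ times the period payoff, where $\delta<1$ is the discount factor. If $b$ bounds the period payoffs, then $\eta_t\le2b\delta^t/(1-\delta)$. Thus (A1)–(A3) hold. ∎

*Corollary 3.* The rounded payoff takes finitely many values. For an integer $j$, it is at least $j\varepsilon$ exactly on the closed set $\{u_C\ge j\varepsilon\}$, so it is upper semicontinuous. Theorem 1(b) applies. ∎

### A.4 Proof of Proposition 1

**(i)** All moves are trivial. At each date $t=0,1,\dots$, agent 1 may merge with agent 2. Every payoff is 1 if they ever merge, and 0 otherwise. This payoff is lower semicontinuous.

Let $R$ be the set of dates at which a CES prescribes a merger, given that none has occurred yet. The non-cooperative reference value at $t$ is 1 if $R$ contains a later date, and 0 otherwise. By (E2), $t\in R$ if and only if $R$ contains no later date. So $R$ is not empty. But if $t\in R$, then no later date is in $R$, which forces $t+1\in R$. This is a contradiction, of the same form as the paradox of Yablo (1993).

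**(ii)** Use the same game, with the dates replaced by the infinitely many rounds of one stage. The payoff may be paid in that stage, or in a single final stage that follows it. In both versions (A1) and (A2) hold, and the argument in (i) applies.

**(iii)** Agent 1 chooses $a\in[0,1]$. Having seen $a$, agent 2 either stays out, with payoffs $(0,0,0)$, or enters. After entry, agent 3 either shares, with payoffs $(1-a,a,a)$, or cheats, with payoffs $(0,-1,2)$. The only feasible merger is $\{2,3\}$, at agent 2's move, and $u_{\{2,3\}}=\min\{u_2,u_3\}$.

Without a merger, agent 3 would cheat, so agent 2 stays out. If $a>0$, the merged player enters and shares, both members strictly gain, and the merger is signed. If $a=0$, both members obtain 0 in the parallel game, and it is not signed. Agent 1 thus receives $1-a$ for $a>0$ and 0 for $a=0$. She has no best response, pure or mixed.

**(iv)** At each date $t\ge0$, agent 1 may form a one-stage coalition with a partner. The partner is agent 2 if $t$ is odd and agent 3 if $t$ is even. If the coalition forms, agent 1 receives $2^{-t}$, the others receive nothing, and the game continues. If it does not, the game ends with the further payments
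$$2^{-t}(0,0,-4)\quad\text{for odd }t,\qquad 2^{-t}(0,1,-1)\quad\text{for even }t.$$

Let $R$ be the set of dates at which a CES forms no coalition. Agent 1 always gains strictly from forming it. So $t\notin R$ exactly when the partner strictly prefers his payment at the next date in $R$, or 0 if there is none, to his payment at $t$.

If an odd $t$ lies in $R$, then so does $t-1$, because $-4\cdot2^{-t}<-2^{-(t-1)}$.

If an even $t$ lies in $R$, then no earlier date does. Otherwise let $t'$ be the latest earlier one. If $t'$ is odd, agent 2 strictly prefers $2^{-t}$ to 0. If $t'$ is even, agent 3 strictly prefers $-2^{-t}$ to $-2^{-t'}$. Either way $t'\notin R$.

Hence $R$ contains at most one even date, and is finite. At an odd date later than every element of $R$, agent 2 receives 0 whether or not the coalition forms. That date must then belong to $R$, a contradiction. ∎

### A.5 Proof of Theorem 3

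The set $Z$ of branches is closed in $A^{\mathbb N}$. The set $\mathcal M$ of feasible complete records is a closed subset of a countable product of finite sets. The space $Z\times\mathcal M$ of plays is therefore compact and metrizable. Uniform continuity of $u$ gives $\eta_t\to0$.

The *type* $\theta$ of a position consists of its date, its record, and whether it is a negotiation or a play position. Each stage $y$ of that date has exactly one position $(y,\theta)$ of that type.

Call a family of non-empty sets $W(p)\subseteq\Omega(p)$ *regular* if $\bigcup_yW(y,\theta)$ is closed for every $\theta$. Equivalently, if $\omega_\nu\in W(y_\nu,\theta)$ and $\omega_\nu\to\omega$, then $\omega\in W(y,\theta)$ for $y=\lim y_\nu$. The sets of a regular family are compact. The family $\Omega$ is regular, and so is the intersection of a decreasing chain of regular families.

For regular $W$, define $BW$ as follows.

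- At a play position $p$ where $C$ moves, $(BW)(p)$ consists of the plays $\omega$ that lie in $W(p')$ for some successor $p'$ and satisfy $u_C(\omega)\ge\min_{W(p'')}u_C$ for every successor $p''$.
- At a negotiation position, $(BW)(p)$ consists of the plays left standing by some weak scan of some plays $\omega_0\in W(p^+)$ and $\omega_C\in W(p_C)$, $C\in FC(p)$. The signatories of $\omega_C$ are read from its record at the end of the current date.

The operator is monotone, and $(BW)(p)\subseteq\Omega(p)$. I next show that $BW$ is regular.

*Play positions.* Choose successors along which $\min_{W(p'')}u_C$ tends to its supremum, and choose a play in each corresponding set. By regularity, any limit point of these plays lies in $(BW)(p)$. So this set is non-empty.

For closedness, let $\omega_\nu\in(BW)(y_\nu,\theta)$ converge to $\omega$, and let $y=\lim y_\nu$. Let $\theta'$ be the type of the successors. By regularity, $\omega$ lies in $W(p')$ for a successor $p'$ of $(y,\theta)$. Given $a\in A(y)$, continuity of $A(\cdot)$ yields $a_\nu\in A(y_\nu)$ with $a_\nu\to a$. Choose $\omega'_\nu\in W(y_\nu a_\nu,\theta')$ with $u_C(\omega'_\nu)\le u_C(\omega_\nu)$. A limit point $\omega'$ lies in $W(ya,\theta')$ and satisfies $u_C(\omega')\le u_C(\omega)$. Hence $\omega\in(BW)(y,\theta)$.

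*Negotiation positions.* A weak scan can always be completed, so $(BW)(p)$ is non-empty. Take a convergent sequence of results of scans at positions of one type. Pass to a subsequence along which the scanned plays converge, and the list, the signatories and the accepted coalitions are constant. Every condition of the scan is then a weak inequality or a finite disjunction of weak inequalities, so it holds in the limit. The signatories are also unchanged in the limit, because they depend on the record only up to the current date. This proves closedness.

Transfinite iteration from $\Omega$, as in Step 1 of Appendix A.2, now gives a regular family with $BW^*=W^*$.

Assign a play $\omega(p)\in W^*(p)$ to each position, starting with any choice at the root and moving down the tree of positions.

- At a play position, let the mover $C$ follow $\omega(p)$. Assign $\omega(p)$ to that successor, and a minimizer of $u_C$ on $W^*(p'')$ to every other successor $p''$.
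- At a negotiation position, take a weak scan that produces $\omega(p)$. Assign its scanned plays to the successors, and let $\pi(p)$ be its choice.

In both cases the successor chosen by the system is assigned $\omega(p)$. The system therefore generates $\omega(p)$ from $p$, and $V(p)=u(\omega(p))$. The scans used in the construction are thus weak scans of the system's own reference systems, and every move is a best response to $V$. The proof of Lemma 1 applies to pure deviations because $\eta_t\to0$, and it gives (E1). ∎
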